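\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\WW}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Pure $\varepsilon$-Differentially Private Stochastic Convex Optimization\\
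with Unknown Tails: One Algorithm Is Optimal for All of Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known algorithm for heavy-tailed stochastic convex optimization (SCO) under pure $\eps$-differential privacy (DP) must be given a moment order $k\ge2$ and a bound on the $k$-th moment of the sample Lipschitz constants. Under pure DP, such a bound cannot be estimated uniformly over all scales. We show that it is not needed. We give one $\eps$-DP algorithm that receives no information about the size or the tails of the gradients, not even a range. For every integrable distribution of the gradient norm, its excess risk is within an absolute constant of the minimax risk of algorithms that know this distribution exactly. Under moment bounds it attains the optimal high-probability rate for all $k>1$ at once, and it replaces the factor $d\log(1/\delta)$ in the previous rate by $d+\log(1/\delta)$. Up to an exponentially small term, the guarantee depends only on the centered gradient noise at individual near-optimal points. On every dataset, the runtime is polynomial in the sample size, the dimension, and the bit length of the subgradients. The main idea is to choose among the Lipschitz extensions of the loss at infinitely many scales without ever releasing the choice.
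\end{abstract}

\section{Introduction}

Many learning tasks are instances of \emph{stochastic convex optimization} (SCO). From a sample $Z=(z_1,\dots,z_n)\sim P^n$, one seeks an approximate solution of
\begin{equation}\label{eq:sco}
F^*:=\min_{w\in\WW}F(w),\qquad F(w):=\E_{z\sim P}[f(w,z)].
\end{equation}
Here each $f(\cdot,z)$ is convex with subgradient $g(\cdot,z)$, and $\WW\subset\R^d$ is a compact convex set of diameter at most $D$. A point $w$ is judged by its \emph{excess risk} $F(w)-F^*$. When the records describe people, one also wants the algorithm to be \emph{differentially private} (DP)~\cite{DMNS06}. This paper concerns pure $\eps$-DP.

The classical theory of DP SCO assumes a common Lipschitz bound for all losses~\cite{BFTT19,FKT20}. Work on heavy tails~\cite{WXDX20,KLZ22,ALT24,LR25} replaces it with a moment condition, such as
\begin{equation}\label{eq:moment}
\E\Bigl[\sup_{w\in\WW}\|g(w,z)\|^k\Bigr]\le G_k^k .
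\end{equation}
For pure DP, the strongest result we know is due to Lowy~\cite[Theorem 3.1]{Low26a}. Given $k\ge2$ and $G_k$, that algorithm has excess risk
\begin{equation}\label{eq:old}
O\Biggl(G_kD\Bigl(\frac{d\log(1/\delta)}{n\eps}\Bigr)^{1-1/k}+G_2D\sqrt{\frac{\log(1/\delta)}{n}}\Biggr)
\end{equation}
with probability $1-\delta$, and its runtime is polynomial with high probability. The accompanying lower bound has $d+\log(1/\delta)$ in place of $d\log(1/\delta)$.

\paragraph{The adaptivity gap.}
The algorithm behind~\eqref{eq:old} is tuned using $k$ and $G_k$, and~\cite{Low26a} leaves a parameter-free method open. There is a reason to expect that missing this information is costly under pure DP. Suppose an $\eps$-DP procedure identifies, with probability $1/2$, which of $N$ orders of magnitude the gradients have. By group privacy, each of the $N$ answers has probability at least $e^{-n\eps}/2$ on every dataset. Hence $n\eps\ge\log(N/2)$, and without a prior range no sample size suffices. So estimating $G_k$ and plugging in the estimate cannot give a guarantee that is uniform over scales.

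\begin{center}
\fbox{\parbox{0.76\linewidth}{\textbf{Question 1.} What excess risk is attainable under pure $\eps$-DP when neither the scale nor the shape of the gradient tails is known?}}
\end{center}

\paragraph{Contribution 1: The optimal rate for every tail, from one algorithm.}
Not knowing the tails costs only a constant factor. Put
\begin{equation}\label{eq:ab}
\ell:=\log(1/\delta),\qquad a:=\frac{\ell}{n},\qquad b:=\max\Bigl\{\frac{d+\ell}{n\eps},\,\frac\ell n\Bigr\},
\end{equation}
and define the \emph{tail functional} of an integrable random variable $X\ge0$ by
\begin{equation}\label{eq:Gamma}
\Gamma_{a,b}(X):=\inf_{\tau\ge0}\Bigl\{\E(X-\tau)_++\sqrt{a\,\E\min\{X,\tau\}^2}+b\tau\Bigr\}.
\end{equation}
The three terms are the bias, sampling error and privacy noise of a mean estimate clipped at $\tau$. For a random vector $\xi$, write $\Gamma_{a,b}(\xi):=\Gamma_{a,b}(\|\xi\|)$. Besides the data and the domain, our algorithm takes only $\eps$ and $\delta$. With probability $1-\delta$ its output satisfies
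\begin{equation}\label{eq:new}
F(\hat w)-F^*\lesssim D\,\sup_{w\in\WW}\Gamma_{a,b}\bigl(g(w,z)\bigr).
\end{equation}
For $\eps\le1$ and \emph{every} law of $X$, we prove a lower bound $\Omega(D\,\Gamma_{a,b}(X))$ against algorithms that are told that the gradient norm has this law. Under~\eqref{eq:moment}, the bound~\eqref{eq:new} is at most
\begin{equation}\label{eq:newmoment}
O\Biggl(\inf_{k\ge2}G_kD\Bigl(\frac{d+\log(1/\delta)}{n\eps}\Bigr)^{1-1/k}+G_2D\sqrt{\frac{\log(1/\delta)}{n}}\Biggr).
\end{equation}
Thus the algorithm uses the best moment order automatically, and it closes the logarithmic gap in~\eqref{eq:old}. The bound~\eqref{eq:new} also covers infinite variance.

\begin{center}
\fbox{\parbox{0.76\linewidth}{\textbf{Question 2.} Can this be done efficiently, and must the risk depend on the Lipschitz constants of the losses at all?}}
\end{center}

\paragraph{Contribution 2: Polynomial time, with risk governed by local noise.}
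In~\eqref{eq:new} the supremum over $w$ is outside the expectation. This alone can gain a polynomial factor over~\eqref{eq:old}. For $f(w,z)=\ip wz^2/2$ on the unit ball with $z\sim N(0,I_d)$, we have $G_k\ge d$, whereas $(\E\|g(w,z)\|^k)^{1/k}=O_k(\sqrt d)$ at each $w$. Our main theorem goes further. Up to an exponentially small term, $g(w,z)$ can be centered and the supremum restricted to near-optimal $w$. The actual sizes of the subgradients enter the runtime only through a logarithm, and the runtime bound holds on every dataset.

\paragraph{Contribution 3: Private tuning over an infinite set of scales.}
Privately releasing one of $N$ thresholds generally costs $\log N$ in the error. We release only a point near the solution that a good threshold produces. The cost is then determined by the dimension of that point and does not depend on $N$.

\begin{table}[t]
\centering
\caption{Pure $\eps$-DP SCO with heavy tails. Here $\eps\le1$, $\ell=\log(1/\delta)$, and risks are divided by $D$.}
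\smallskip
\footnotesize
\begin{tabular}{llll}
\toprule
Result & Excess risk & Tail information used & Runtime\\
\midrule
\cite{Low26a} & $G_k(d\ell/n\eps)^{1-1/k}+G_2\sqrt{\ell/n}$ & $k$ and moment bounds & polynomial w.h.p.\\
Corollary~\ref{cor:main}(a) & $\sup_w\Gamma_{a,b}(g(w,z))$ & none & always polynomial$^\dagger$\\
Corollary~\ref{cor:main}(b) & $\inf_kG_k((d+\ell)/n\eps)^{1-1/k}+G_2\sqrt{\ell/n}$ & none & always polynomial$^\dagger$\\
Theorem~\ref{thm:lb} (lower) & $\Gamma_{a,b}(X)$, for every law $X$ of $\|g\|$ & the entire law & ---\\
\bottomrule
\end{tabular}

\smallskip
$^\dagger$In $n$, $d$ and the bit length of the subgradients.
\end{table}

\subsection{Challenges and Techniques}

As in~\cite{FKT20,ALT24,Low26a}, we work in phases on shrinking domains. From~\cite{Low26a} we also take the Lipschitz extension over the current domain and its jointly convex formulation. The new difficulty is to choose the Lipschitz parameter $C$.

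\paragraph{Challenge 1: The parameter cannot be released.}
For every $C\in2^{\mathbb Z}$ we define a candidate solution $w_C$ and a penalty $q_C$, both with sensitivities that do not depend on $C$. We then run the exponential mechanism on $\R^d$, scoring a point by its distance to a candidate of low penalty. The resulting density is the \emph{maximum} of Laplace densities centered at the candidates. In a mixture, many bad candidates could outweigh one good candidate. Under the maximum, their total weight is limited by the volume of the domain.

\paragraph{Challenge 2: A good parameter must be recognized from the data.}
The Lipschitz constants of the losses are not available, and we assume nothing about their distribution. We instead measure how much the optimal value of the extended problem rises when $C$ is doubled. This gives a low-sensitivity proxy for the number of records that the extension alters. Convexity lets us bound the proxy at all large scales simultaneously, using the concentration of a single random vector.

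\paragraph{Challenge 3: The selected candidate may overfit.}
The penalty certifies that $C$ is not too large and that few records are altered. But $C$ may still be far below the value that one would choose knowing $P$, and then the regularization is too weak for the usual stability argument. We prove a weaker property: for each fixed tangent plane of $F$ in a suitable family, the candidate lies approximately on its downhill side with high probability. By Blackwell's approachability argument~\cite{Bla56}, the average of a constant number of independent candidates is then close to a point of small risk.

\paragraph{Lower bound techniques.}
We keep the law of the gradient norm fixed and hide the signal in the gradient's direction. A packing argument as in~\cite{BD14,Low26a} gives the private part, and a two-point argument gives the statistical part. The two instances together identify a nearly optimal threshold in~\eqref{eq:Gamma}.

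\subsection{Preliminaries}

Norms are Euclidean, $\BB(w,r)$ is a closed ball, and $\Pi_K$ is the projection onto $K$. For $K\subseteq\WW$, let $F_K^*:=\min_KF$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The set $\WW$ is compact and convex, a bound $D>0$ on its diameter is known, and $\Pi_\WW$ is computable in polynomial time.
\item Each $f(\cdot,z)$ is convex. A polynomial-time oracle returns $f(w,z)$ and a vector $g(w,z)$, both measurable, with $f(u,z)\ge f(w,z)+\ip{g(w,z)}{u-w}$ for all $u,w\in\WW$. For each $z$, the unknown number $A(z):=\sup_w\|g(w,z)\|$ is finite.
\item The function $F$ is finite, and so is the unknown number $G:=\sup_w\E\|g(w,z)\|$.
\end{enumerate}
\end{assumption}

No moment of $A(z)$ is assumed, and privacy does not use item 3. The vector $\bar g(w):=\E g(w,z)$ is a subgradient of $F$, so $F$ is $G$-Lipschitz. The \emph{noise at $w$} is the random vector $\xi_w:=g(w,z)-\bar g(w)$.

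Runtimes count oracle calls, real arithmetic operations and draws from standard distributions. We write $\kappa$ for the ratio between the largest and the smallest nonzero subgradient norm returned during a run, with $\kappa=1$ if there is none. If the subgradients are written with $B$ bits, then $\log\kappa=O(B)$.

\begin{definition}[Pure DP~\cite{DMNS06}]
Two datasets are \emph{neighbors} if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $\eps$-DP if $\Pr(\mathcal A(Z)\in S)\le e^\eps\Pr(\mathcal A(Z')\in S)$ for all neighbors $Z,Z'$ and all measurable sets $S$ of outputs.
\end{definition}

\section{Algorithmic Building Blocks}\label{sec:blocks}

This section describes one phase, which halves the radius of the domain. Fix a center $w_0\in\WW$, numbers $R>0$, $t\ge2$ and $\Lambda\ge1$, and the set $K:=\WW\cap\BB(w_0,R/2)$, whose diameter is at most $R$. Let $Z=(z_1,\dots,z_m)$ be a block of data. Informally, $t$ is the number of records whose influence we are prepared to lose. The proofs are in Appendix~\ref{app:blocks}.

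\subsection{Lipschitz Extensions at All Scales}

For $C>0$ and $w\in K$, define
\[
f_C(w,z):=\min_{y\in K}\bigl[f(y,z)+C\|w-y\|\bigr],\qquad
H_C(w):=\sum_{i=1}^mf_C(w,z_i),\qquad M_C:=\min_KH_C .
\]
The following standard facts are immediate from the definition.

\begin{lemma}\label{lem:ext}
The function $f_C(\cdot,z)$ is convex and $C$-Lipschitz on $K$. It is nondecreasing in $C$ and at most $f(\cdot,z)$. Its values lie between $\min_Kf(\cdot,z)$ and $\min_Kf(\cdot,z)+CR$. It dominates every affine minorant of $f(\cdot,z)$ on $K$ whose slope has norm at most $C$.
\end{lemma}

\paragraph{Candidates and penalties.}
Let $h_i:=\|g(w_0,z_i)\|$ and $m_+:=|\{i:h_i>0\}|$. Our proxy for the number of altered records is
\[
N(C):=\frac{M_{2C}-M_C}{CR}+\bigl|\{i:h_i>\Lambda C\}\bigr| .
\]
The second summand serves to rule out extremely small $C$, which keeps the computation finite. For $C\in2^{\mathbb Z}$, set
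\begin{align*}
w_C&:=\argmin_{w\in K}\Bigl\{\frac{H_C(w)}{C}+\frac{t}{2R}\|w-w_0\|^2\Bigr\},\\
q_C&:=\max\bigl\{0,\ N(C/2)-16t,\ 16t-N(C/4),\ 22t-m_+\bigr\}.
\end{align*}
So the penalty is small near a scale at which $N$ crosses $16t$. A crossing may not exist if $w_0$ already minimizes almost every loss. To cover this case we add an index $\bot$, with
\[
w_\bot:=w_0,\qquad q_\bot:=\min\{2t,\ (m_+-22t)_+\}.
\]
With $\CC:=2^{\mathbb Z}\cup\{\bot\}$, the \emph{score} of $x\in\R^d$ is
\begin{equation}\label{eq:score}
s_Z(x):=\inf_{C\in\CC}\Bigl\{q_C+\frac tR\|x-w_C\|\Bigr\}.
\end{equation}
Let $h_{\min}$ be the smallest positive $h_i$, and let $\CC_Z$ consist of $\bot$ and those $C\in2^{\mathbb Z}$ with $h_{\min}/\Lambda\le C\le4\sum_ih_i$. If $m_+=0$, let $\CC_Z:=\{\bot\}$.

\begin{lemma}[Properties of the score]\label{lem:score}
For every dataset $Z$:
\begin{enumerate}
\item $|s_Z(x)-s_{Z'}(x)|\le6$ for every neighbor $Z'$ and every $x$;
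\item the infimum in~\eqref{eq:score} is always attained in the finite set $\CC_Z$;
\item $q_C=0$ for some $C\in\CC$.
\end{enumerate}
\end{lemma}

\subsection{Selecting a Scale without Releasing It}

Let $\beta:=\eps/22$, and let $\pi_Z$ be the probability density on $\R^d$ proportional to $e^{-\beta s_Z}$. The number of candidates does not appear in the next bound.

\begin{lemma}[Volume bound]\label{lem:volume}
If $x\sim\pi_Z$, then $\Pr(s_Z(x)>t/8)\le32^de^{-\beta t/16}$.
\end{lemma}

Algorithm~\ref{alg:hidden} samples from a pointwise approximation of $\pi_Z$. Its rejection step is the device of~\cite{KLM89} for sampling from a union of sets.

\begin{algorithm}[ht]
\caption{\textsc{Hidden-Scale}$(Z,\eps,w_0,R,t,\Lambda)$}\label{alg:hidden}
\begin{enumerate}
\item For each $C\in\CC_Z$, compute $\tilde q_C$ and $\tilde w_C$ with $|\tilde q_C-q_C|\le1$ and $\|\tilde w_C-w_C\|\le R/t$, using the deterministic method of Appendix~\ref{app:compute}.
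\item Define $\varphi_C(x):=\exp(-\beta\tilde q_C-\beta t\|x-\tilde w_C\|/R)$. A \emph{proposal} is a draw from the Laplace mixture with density proportional to $\sum_{C\in\CC_Z}\varphi_C$.
\item Repeat $\lceil|\CC_Z|\log(2|\CC_Z|/\min\{1,\beta\})\rceil$ times: draw a proposal $x$, and return it with probability $\max_C\varphi_C(x)/\sum_C\varphi_C(x)$.
\item If no point has been returned, return a fresh proposal.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Privacy and runtime]\label{prop:priv}
The output density of Algorithm~\ref{alg:hidden} lies between $e^{-5\beta}\pi_Z$ and $e^{5\beta}\pi_Z$, and the algorithm is $\eps$-DP. On every dataset, its runtime is polynomial in $m$, $d$, $\log t$, $\log\Lambda$, $\log(1+1/\eps)$ and $\log\kappa$.
\end{proposition}

\subsection{Accuracy of the Selected Candidate}

Now let $Z\sim P^m$. The analysis uses a confidence parameter $L$ and a noise level $\gamma$. The algorithm does not know $\gamma$.

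\begin{condition}\label{cond}
The numbers $L\ge1$ and $\gamma>0$ satisfy:
\begin{enumerate}
\item $t\ge2^{12}\max\{L,(d+L)/\eps\}$ and $m\ge2^{23}t$;
\item $\gamma\ge G/\Lambda$;
\item $\Gamma_{L/m,\,t/m}(\xi_w)<\gamma$ for every $w\in K$ with $F(w)\le F_K^*+2^{19}\gamma R$.
\end{enumerate}
\end{condition}

An algorithm that knew $\gamma$ would use a scale of order $C_0:=m\gamma/t$. Call $(u,v)\in K\times\R^d$ a \emph{test pair} if
\[
F(u)\le F_K^*+2^{18}\gamma R,\qquad \|v\|\le C_0,\qquad F(w)\ge F(u)+\ip v{w-u}\ \text{ for all }w\in K .
\]
If $u^*$ minimizes $F$ over $K$, then $(u^*,0)$ is a test pair. The next lemma transfers the tangent plane of a test pair from $F$ to the extended empirical loss.

\begin{lemma}[One tangent plane, all large scales]\label{lem:tangent}
Assume Condition~\ref{cond} and fix a test pair $(u,v)$. With probability at least $1-4e^{-L}$,
\[
H_C(w)\ge H_{2C}(u)+m\ip v{w-u}-11tCR\qquad\text{for all }C\ge3C_0\text{ and all }w\in K .
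\]
\end{lemma}

Let $\hat x$ be the output of Algorithm~\ref{alg:hidden}. Let $\hat C\in\CC_Z$ attain the infimum in~\eqref{eq:score} at $\hat x$, with ties broken by a fixed rule. We call $\hat y:=w_{\hat C}\in K$ the \emph{selected candidate}. It appears only in the analysis.

\begin{proposition}\label{prop:candidate}
Assume Condition~\ref{cond} and fix a test pair $(u,v)$. With probability at least $1-10e^{-L}$,
\[
\|\hat x-\hat y\|\le R/8\qquad\text{and}\qquad\ip v{\hat y-u}\le2^9\gamma R .
\]
\end{proposition}

\subsection{Shrinking the Domain by Averaging}

Proposition~\ref{prop:candidate} does not bound $F(\hat y)$, because the test pair must be chosen before the data. However, with independent blocks we may choose the test pair for each block after seeing the earlier candidates. This leads to the following guarantee.

\begin{proposition}[One phase]\label{prop:phase}
Assume Condition~\ref{cond}. Run Algorithm~\ref{alg:hidden} on $J:=2^{11}$ independent blocks of size $m$, and let $\bar x$ be the average of the outputs. With probability at least $1-10Je^{-L}$, the set $K^+:=\WW\cap\BB(\Pi_\WW(\bar x),R/4)$ satisfies
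\[
F^*_{K^+}\le F_K^*+2^{18}\gamma R .
\]
\end{proposition}

\section{Optimal Pure-DP SCO with Unknown Tails}\label{sec:main}

Algorithm~\ref{alg:main} repeats the phase of Section~\ref{sec:blocks} on fresh data. Its parameters are functions of $n,d,D,\eps,\delta$ alone. We chose the constants to make the proofs easy to check and have not tried to make them small.

\begin{algorithm}[ht]
\caption{\textsc{Localized-Hidden-Scale}$(Z,\eps,\delta)$}\label{alg:main}
\begin{enumerate}
\item With $b$ as in~\eqref{eq:ab}, set $T:=\lfloor2^{-52}/(b\log(e/b))\rfloor$ if $b\le1$, and $T:=0$ otherwise. Set $J:=2^{11}$ and $\Lambda:=2^T$. Fix any $w^1\in\WW$.
\item For $j=1,\dots,T$:
\begin{enumerate}
\item Set $R_j:=2^{2-j}D$, \ $t_j:=2^{15}nb(1+\log j)$, and $m_j:=\lfloor n/(4J\min\{j^2,T\})\rfloor$.
\item Run \textsc{Hidden-Scale}$(\cdot,\eps,w^j,R_j,t_j,\Lambda)$ on $J$ disjoint unused blocks of $m_j$ records.
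\item Let $w^{j+1}$ be the projection onto $\WW$ of the average of the $J$ outputs.
\end{enumerate}
\item Return $\hat w:=w^{T+1}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c$ such that the following holds for all $\eps>0$ and $\delta\in(0,1/5]$ under Assumption~\ref{ass}. Algorithm~\ref{alg:main} is $\eps$-DP, and on every dataset its runtime is polynomial in $n$, $d$ and $\log\kappa$. With probability at least $1-\delta$,
\begin{equation}\label{eq:global}
F(\hat w)-F^*\le cD\Bigl(\sup_{w\in\WW}\Gamma_{a,b}(\xi_w)+2^{-T}G\Bigr).
\end{equation}
More generally, $\Pr(F(\hat w)-F^*\le\alpha)\ge1-\delta$ for every $\alpha\ge0$ that satisfies
\begin{equation}\label{eq:local}
\alpha\ge cD\Bigl(\sup_{w\in\WW:\,F(w)\le F^*+\alpha}\Gamma_{a,b}(\xi_w)+2^{-T}G\Bigr).
\end{equation}
\end{theorem}

For $b\le1$ we have $2^{-T}\le2\exp(-\Omega(1/(b\log(e/b))))$, which decays faster than any power of $b$. Some exponentially small term is necessary even when there is no noise (Remark~\ref{rem:residual}).

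\paragraph{Proof overview.}
Every record is used by at most one call of Algorithm~\ref{alg:hidden}, which gives privacy. Phase $j$ has at least a constant times $n/j^2$ records, so its noise level exceeds that of the full sample by a factor $O(j^3)$. Its radius is $O(2^{-j}D)$. The losses from Proposition~\ref{prop:phase} therefore form a convergent series. The last domain has radius $2^{-T}D$, which accounts for the term $2^{-T}G$. Appendix~\ref{app:main} has the details.

\subsection{Consequences for Particular Tails and Losses}

\begin{corollary}\label{cor:main}
Each of the following holds with probability at least $1-\delta$ for the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] The bound~\eqref{eq:new}.
\item[(b)] The bound~\eqref{eq:newmoment}, even if $G_k$ is redefined as $\sup_w(\E\|g(w,z)\|^k)^{1/k}$. With this definition, also $F(\hat w)-F^*\lesssim\inf_{1<k\le2}G_kD\,b^{1-1/k}$.
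\item[(c)] If each loss extends to a convex function on $\R^d$ with $B$-Lipschitz gradient $g(\cdot,z)$, and $w^*$ minimizes $F$ over $\WW$, then
\[
F(\hat w)-F^*\lesssim D\,\Gamma_{a,b}(\xi_{w^*})+BD^2b+2^{-T}GD .
\]
\end{enumerate}
\end{corollary}

In (c), only the noise at the optimum matters, and the algorithm does not know $B$. Part (a) also handles tails that no single moment describes well. For example, suppose $\Pr(\|g(w,z)\|>x)\le e^{-x/\sigma}$ for all $w$ and $x$, and $b\le1$. Then the threshold $\tau=\sigma\log(1/b)$ gives excess risk $O(\sigma D(\sqrt a+b\log(e/b)))$.

\begin{remark}[When a scale is available]
The proofs use three facts about $h_i$: it depends only on $z_i$ and $w_0$, it is at least $\|g(w_0,z_i)\|$, and its mean is at most $G$. Given any number $g_0>0$, we may therefore use $h_i+g_0$ instead. Then $G$ becomes $G+g_0$ in Theorem~\ref{thm:main}, and $\kappa$ can be replaced by $1+\max_iA(z_i)/g_0$. Under~\eqref{eq:moment} with $g_0=G_k$, this is at most $1+(n/\rho)^{1/k}$ with probability $1-\rho$. The runtime is then polynomial in $\log(1/\rho)$, where the bound in~\cite{Low26a} is polynomial in $1/\rho$.
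\end{remark}

\section{High Probability Lower Bound for Every Tail}

\begin{theorem}[Lower bound with known tails]\label{thm:lb}
Let $\eps\in(0,1]$, $\delta\in(0,1/5]$, $\WW=\BB(0,D/2)$ and $f(w,z)=\ip wz$. Let $X\ge0$ be any integrable random variable. For every $\eps$-DP algorithm $\mathcal A$ with outputs in $\WW$, there is a distribution $P$ on $\R^d$ under which $\|z\|$ has the law of $X$ and
\[
\Pr_{Z\sim P^n}\Bigl(F(\mathcal A(Z))-F^*\ge2^{-12}D\,\Gamma_{a,b}(X)\Bigr)>\delta .
\]
\end{theorem}

Consider the class of problems in which $\|g(w,z)\|$ is stochastically dominated by $X$ for each $w$. Every term in~\eqref{eq:Gamma} is monotone under this order. Hence, for $\eps\le1$, the minimax $(1-\delta)$-quantile of the excess risk over this class is $\Theta(D\,\Gamma_{a,b}(X))$. Algorithm~\ref{alg:main} attains it for all $X$ simultaneously.

\section{Conclusion}

Under pure DP the scale of the gradients cannot be learned uniformly, yet one can optimize as well as if the whole distribution of their norm were known. We leave three questions open. (1) Can the same guarantee be achieved with a number of oracle calls that does not depend on $\kappa$, ideally nearly linear in $n$? Our implementation uses the ellipsoid method and is not practical. (2) Can an efficient algorithm also adapt to the directional tails of the noise, which may be much lighter than the tail of its norm? (3) What is the price of adapting to unknown curvature of $F$ at the same time?

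\appendix
\section*{Appendix}

\section{Additional Discussion of Related Work}

\paragraph{Heavy-tailed private SCO.}
Under concentrated and approximate DP, near-optimal rates for~\eqref{eq:moment} were obtained in~\cite{ALT24}, following~\cite{LR25}. The earlier work~\cite{KLZ22} treats smooth losses with coordinatewise central moments. The recent user-level results of~\cite{Low26b} concern approximate DP and use the better of the orders $2$ and $k$. All of these algorithms take moment bounds as input. The infimum over $k$ in~\eqref{eq:newmoment} is consistent with the lower bound of~\cite{Low26a}, whose hard instance for the private term constrains only the $k$-th moment.

\paragraph{Private tuning and unknown scale.}
The generalized exponential mechanism of~\cite{RS15} selects the threshold of a Lipschitz extension, losing a factor logarithmic in the number of thresholds. General tools for private hyperparameter selection are developed in~\cite{LT19}. The universal estimators of~\cite{DY21} are the closest in spirit to our result. They estimate a univariate mean under pure DP with no prior range and adapt to all moments. Their guarantees contain logarithmic and doubly logarithmic terms in the unknown location and scale. An accurate mean estimate reveals the scale of the data, but an approximate minimizer need not, since multiplying all losses by a constant does not move it. This is why no such term appears in Theorem~\ref{thm:main}. Without privacy, \cite{CH24} shows that an unknown distance to the optimum does carry a price; we assume that $D$ is known.

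\paragraph{Sources of the techniques.}
The density $\pi_Z$ is an exponential mechanism~\cite{MT07}. Scoring a point by its proximity to a low-penalty solution, and comparing volumes, are ideas familiar from the inverse sensitivity mechanism and from reductions of privacy to robustness~\cite{AD20,HKMN23,AUZ23}. There the minimum is taken over modified datasets. Here it is taken over scales, which makes sampling easy. Analyzing empirical minimizers through subgradients at a population optimum is also the starting point of~\cite{CLY23}. The packing arguments go back to~\cite{HT10,BD14}, and the two-point bound at confidence $1-\delta$ follows~\cite{MVS24}.

\section{The Tail Functional}

The functional $\Gamma_{a,b}$ is a $K$-functional in the sense of interpolation theory. We need only the following elementary properties.

\begin{lemma}\label{lem:Gamma}
Let $a,b>0$, let $\xi$ be an integrable random vector, and let $\sigma_k:=(\E\|\xi\|^k)^{1/k}$.
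\begin{enumerate}
\item $\Gamma_{a,b}$ is a seminorm, and $\Gamma_{a,b}(\xi-\E\xi)\le2\Gamma_{a,b}(\xi)$.
\item $\min\{1,b\}\,\E\|\xi\|\le\Gamma_{a,b}(\xi)\le\E\|\xi\|$.
\item If $\theta\ge1$, $a'\le\theta a$ and $b'\le\theta b$, then $\Gamma_{a',b'}\le\theta\,\Gamma_{a,b}$.
\item For $k\ge2$, $\Gamma_{a,b}(\xi)\le2\sigma_kb^{1-1/k}+\sigma_2\sqrt a$. For $1<k\le2$ and $a\le b$, $\Gamma_{a,b}(\xi)\le3\sigma_kb^{1-1/k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=\|\xi\|$ and $X_\tau=\min\{X,\tau\}$. We first show that
\begin{equation}\label{eq:decomp}
\Gamma_{a,b}(\xi)=\inf_{\xi=\xi'+\xi''}\Bigl\{\E\|\xi''\|+\sqrt{a\,\E\|\xi'\|^2}+b\esssup\|\xi'\|\Bigr\}.
\end{equation}
Taking $\xi'$ to be $\xi$ clipped to norm $\tau$ gives ``$\ge$''. Conversely, take a decomposition with $\xi'$ bounded, and let $Y=\min\{X,\|\xi'\|\}$. By continuity there is $\tau\in[0,\esssup Y]$ with $\E X_\tau=\E Y$. Then $\E(X-\tau)_+=\E(X-Y)\le\E\|\xi''\|$. Wherever $X_\tau<\tau$ we have $Y\le X_\tau$, so
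\[
Y^2\ge X_\tau^2+2X_\tau(Y-X_\tau)\ge X_\tau^2+2\tau(Y-X_\tau).
\]
Hence $\E X_\tau^2\le\E Y^2\le\E\|\xi'\|^2$, which proves~\eqref{eq:decomp}.

The right side of~\eqref{eq:decomp} is a seminorm. Taking expectations of a decomposition shows that $\Gamma_{a,b}(\E\xi)\le\Gamma_{a,b}(\xi)$. This proves item 1. Item 2 follows from $X\le(X-\tau)_++\tau$ and from the choice $\tau=0$. Item 3 holds term by term. For item 4, take $\tau=\sigma_kb^{-1/k}$ and use $\E(X-\tau)_+\le\sigma_k^k\tau^{1-k}$. Bound $\E X_\tau^2$ by $\sigma_2^2$ if $k\ge2$, and by $\sigma_k^k\tau^{2-k}$ if $k\le2$.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:blocks}}\label{app:blocks}

\subsection{Proofs of Lemmas~\ref{lem:score} and~\ref{lem:volume}}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
\textbf{Item 1.} Let $z$ be the record that is replaced, and let $M_C^-$ be $M_C$ computed from the other $m-1$ records. By Lemma~\ref{lem:ext}, $M_C-M_C^--\min_Kf(\cdot,z)\in[0,CR]$ for every $C$. Therefore
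\[
(M_{2C}-M_C)-(M^-_{2C}-M^-_C)\in[-CR,2CR]
\]
whatever $z$ is. So $N(C)$ changes by at most $3+1=4$. Since $m_+$ changes by at most $1$, every penalty changes by at most $4$.

Let $w'_C$ be the candidate computed from $Z'$. The objectives defining $w_C$ and $w_C'$ are $(t/R)$-strongly convex, and their difference is $2$-Lipschitz. Adding the two quadratic growth inequalities gives $(t/R)\|w_C-w'_C\|^2\le2\|w_C-w_C'\|$. Thus $(t/R)\|w_C-w_C'\|\le2$. Every term in~\eqref{eq:score} changes by at most $6$, and the index set $\CC$ does not depend on the data.

\textbf{Item 2.} Suppose first that $m_+>0$. We claim that
\begin{equation}\label{eq:ends}
N(C)\ge m_+\ \text{ if }C<h_{\min}/\Lambda,\qquad N(C)\le1\ \text{ if }C\ge\textstyle\sum_ih_i .
\end{equation}
The first claim holds because $M_{2C}\ge M_C$. For the second, $M_{2C}\le\sum_if(w_0,z_i)$, while
\[
M_C\ge\sum_i\min_Kf(\cdot,z_i)\ge\sum_if(w_0,z_i)-R\sum_ih_i ,
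\]
and no $h_i$ exceeds $\Lambda C$.

Now let $C\in\CC\setminus\CC_Z$. If $C<h_{\min}/\Lambda$, then $q_C\ge\max\{m_+-16t,22t-m_+\}\ge3t$. If $C>4\sum_ih_i$, then $q_C\ge16t-1\ge3t$. In the remaining case $m_+=0$, we have $q_C\ge22t$. In all cases, since $\|w_C-w_0\|\le R$ and $q_\bot\le2t$,
\[
q_C+\frac tR\|x-w_C\|\ge2t+\frac tR\|x-w_0\|\ge q_\bot+\frac tR\|x-w_\bot\| .
\]
So the indices outside $\CC_Z$ can be dropped from~\eqref{eq:score}.

\textbf{Item 3.} If $m_+\le22t$, then $q_\bot=0$. Otherwise, \eqref{eq:ends} shows that $N>16t$ at all small scales and $N<16t$ at all large scales. Hence some $C\in2^{\mathbb Z}$ has $N(C/4)\ge16t\ge N(C/2)$, and then $q_C=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $I(\theta):=\int_{\R^d}e^{-\theta\beta t\|x\|/R}\,dx=\theta^{-d}I(1)$. Some penalty is zero, so $\int e^{-\beta s_Z}\ge I(1)$. All penalties are nonnegative and all candidates are within $R$ of $w_0$, so $s_Z(x)\ge(t/R)\|x-w_0\|-t$. In particular, $e^{-\beta s_Z}$ is integrable. If $s_Z(x)>t/8$, then
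\[
s_Z(x)\ge\frac{31}{32}\cdot\frac t8+\frac1{32}\Bigl(\frac tR\|x-w_0\|-t\Bigr)\ge\frac t{16}+\frac{t\|x-w_0\|}{32R}.
\]
The integral of $e^{-\beta s_Z}$ over such $x$ is therefore at most $e^{-\beta t/16}I(1/32)=32^de^{-\beta t/16}I(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priv}}\label{app:compute}

\paragraph{Output density and privacy.}
Let $\tilde s(x):=\min_{C\in\CC_Z}\{\tilde q_C+(t/R)\|x-\tilde w_C\|\}$. By Lemma~\ref{lem:score}(2), $|\tilde s-s_Z|\le2$. So the density $\tilde\pi\propto e^{-\beta\tilde s}=\max_C\varphi_C$ is within a factor $e^{4\beta}$ of $\pi_Z$ everywhere.

An accepted proposal has density $\tilde\pi$, and each trial accepts with probability at least $1/|\CC_Z|$. All trials therefore fail with probability $\omega\le\min\{1,\beta\}/(2|\CC_Z|)$. The proposal density is at most $|\CC_Z|\tilde\pi$, since $\max_C\varphi_C\le\sum_C\varphi_C\le|\CC_Z|\max_C\varphi_C$. The output density divided by $\tilde\pi$ thus lies in $[1-\omega,1+\omega|\CC_Z|]\subseteq[e^{-\beta},e^\beta]$. This proves the first claim.

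By Lemma~\ref{lem:score}(1), $\pi_Z\le e^{12\beta}\pi_{Z'}$ for neighbors $Z,Z'$. The two output densities then differ by a factor of at most $e^{(5+12+5)\beta}=e^\eps$.

\paragraph{Reduction to a convex program.}
As in~\cite{Low26a}, for $\theta\in\{0,1\}$ consider the jointly convex function
\[
\Psi(w,y_1,\dots,y_m):=\sum_{i=1}^m\Bigl[\frac{f(y_i,z_i)}C+\|w-y_i\|\Bigr]+\frac{\theta t}{2R}\|w-w_0\|^2\quad\text{on }K^{m+1}.
\]
It suffices to minimize $\Psi$ to additive error $R/(2t)$ for the scales in $\CC_Z$ and for their halves and quarters. With $\theta=0$ this gives $M_C/C$ to within $R/(2t)$, and hence each penalty to within $3/(2t)\le1$. With $\theta=1$, the first block of the solution is within $R/t$ of $w_C$, by strong convexity.

\paragraph{Certified minimization.}
We use the ellipsoid method in a form that needs neither a Lipschitz bound nor an interior point of $K$. In dimension $d'=(m+1)d$, a central cut reduces the volume by a factor of at least $e^{1/(2(d'+1))}$~\cite{GLS88}. Let $x^*$ minimize $\Psi$, and fix $\rho\in(0,R]$. Start from the ball of radius $2R\sqrt{m+1}$ about $(w_0,\dots,w_0)$, which contains $\BB(x^*,\rho)$. At the current center $x$, proceed as follows.
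\begin{itemize}
\item Suppose some block of $x$ is at distance more than $\rho$ from $\WW$ or from $\BB(w_0,R/2)$. Cut through $x$, taking as the normal the difference between this block and its projection onto that set. The cut retains all of $\BB(x^*,\rho)$.
\item Otherwise, project each block onto $\WW$. The projection is within $R/2+\rho$ of $w_0$, because $w_0\in\WW$. Move it toward $w_0$ until it lies in $\BB(w_0,R/2)$. This yields $y\in K^{m+1}$ with $\|y-x\|\le2\rho\sqrt{m+1}$. Compute $\Psi(y)$ and a subgradient $\nabla$ at $y$. If $\nabla=0$, return $y$. If not, retain $\{x':\ip\nabla{x'-x}\le0\}$.
\end{itemize}
After $O(d'^2\log(2R\sqrt{m+1}/\rho))$ steps, the ellipsoid has smaller volume than $\BB(x^*,\rho)$. So a cut of the second kind has removed some $x'\in\BB(x^*,\rho)$. At that step,
\[
\Psi(y)-\Psi(x^*)\le\ip\nabla{y-x}+\ip\nabla{x-x'}+\ip\nabla{x'-x^*}\le3\rho\sqrt{m+1}\,\|\nabla\| .
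\]
The best queried point therefore has error at most $3\rho\sqrt{m+1}$ times the largest observed $\|\nabla\|$. The algorithm can evaluate this bound. Starting at $\rho=R$, it halves $\rho$ and restarts until the bound is at most $R/(2t)$.

Every scale used is at least $h_{\min}/(4\Lambda)$, so $\|\nabla\|=O(m\Lambda\kappa+t)$. Hence there are $O(\log(mt\Lambda\kappa))$ restarts. Termination is guaranteed because the numbers $A(z_i)$ are finite. Finally, $|\CC_Z|\le2+\log_2(4m\Lambda\kappa)$, which bounds the number of convex programs and the cost of sampling. \qed

\subsection{Proof of Lemma~\ref{lem:tangent}}

We use two concentration inequalities. First, a binomial variable with mean at most $t$ exceeds $3t$ with probability at most $e^{(e-1)t-3t}\le e^{-t}$. Second, let $Y_i$ be independent centered vectors with $\|Y_i\|\le B$ and $\sum_i\E\|Y_i\|^2\le V$. Bernstein's inequality in Hilbert space (a consequence of~\cite[Theorem 3.4]{Pin94}) states that
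\begin{equation}\label{eq:bern}
\Pr\Bigl(\Bigl\|\sum_iY_i\Bigr\|\ge r\Bigr)\le2\exp\Bigl(-\frac{r^2}{2V+2Br/3}\Bigr).
\end{equation}

\paragraph{Step 1: A random affine minorant with mean slope $v$.}
If $F$ is nonsmooth at $u$, or $u$ is on the boundary of $K$, then $v$ can differ from $\bar g(u)$. We handle this by averaging tangent planes at nearby points. Let $\eta:=\gamma Re^{-L}/2$. We construct a centered random vector $\xi(z)$ and a random variable $\zeta(z)\ge0$ such that $\Gamma_{L/m,t/m}(\xi)<\gamma$, $\E\zeta\le2\eta$, and
\begin{equation}\label{eq:minorant}
f(w,z)\ge f(u,z)-\zeta(z)+\ip{v+\xi(z)}{w-u}\qquad\text{for all }w\in K\text{ and all }z .
\end{equation}

The function $\tilde F:=F-\ip v\cdot$ is minimized over $K$ at $u$. Its subgradients $\bar g(\cdot)-v$ have norm at most $G':=G+\|v\|$. Consider the deterministic sequence
\[
u_1=u,\qquad u_{r+1}=\Pi_K\bigl(u_r-\theta(\bar g(u_r)-v)\bigr),\qquad r=1,\dots,S,
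\]
with $\theta=S^{-2/3}$. For every $w\in K$,
\[
\|u_{r+1}-w\|^2\le\|u_r-w\|^2-2\theta\ip{\bar g(u_r)-v}{u_r-w}+\theta^2G'^2 .
\]
For $w=u$ the inner product is nonnegative, so $\|u_r-u\|\le\theta G'\sqrt S$. For general $w$, summing over $r$ gives
\begin{equation}\label{eq:regret}
\frac1S\sum_{r=1}^S\ip{\bar g(u_r)-v}{u_r-w}\le\frac{R^2}{2\theta S}+\frac{\theta G'^2}2 .
\end{equation}
Both bounds tend to zero as $S\to\infty$. Fix $S$ so large that the right side of~\eqref{eq:regret} is at most $\eta$ and $F(u_r)\le F_K^*+2^{19}\gamma R$ for all $r$. Define
\[
\psi(w,z):=\frac1S\sum_{r=1}^S\bigl[f(u_r,z)+\ip{g(u_r,z)}{w-u_r}\bigr],\qquad
\bar\psi(w):=\E\psi(w,z),\qquad \xi:=\frac1S\sum_{r=1}^S\xi_{u_r}.
\]
Then $\psi\le f$. Condition~\ref{cond}(3) and Lemma~\ref{lem:Gamma}(1) give $\Gamma_{L/m,t/m}(\xi)<\gamma$. By~\eqref{eq:regret} and $\tilde F(u_r)\ge\tilde F(u)$,
\[
\bar\psi(w)\ge F(u)+\ip v{w-u}-\eta\qquad\text{for all }w\in K .
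\]
Since $\bar\psi(u)\le F(u)$, it follows that
\[
\psi(w,z)=\psi(u,z)+\bar\psi(w)-\bar\psi(u)+\ip\xi{w-u}\ge\psi(u,z)-\eta+\ip{v+\xi}{w-u}.
\]
This gives~\eqref{eq:minorant} with $\zeta(z):=f(u,z)-\psi(u,z)+\eta\ge0$, and $\E\zeta=F(u)-\bar\psi(u)+\eta\le2\eta$.

\paragraph{Step 2: Concentration.}
Let $X=\|\xi\|$. By~\eqref{eq:Gamma}, some $\tau\le C_0$ satisfies $\E(X-\tau)_+\le\gamma$ and $\E\min\{X,\tau\}^2\le m\gamma^2/L$. When $X>2C_0$ we have $X\le2(X-\tau)_+$. Hence
\[
\E\bigl[X\mathbf 1\{X>2C_0\}\bigr]\le2\gamma,\qquad\Pr(X>2C_0)\le\gamma/C_0=t/m .
\]
Let $Y:=\xi\mathbf 1\{X\le2C_0\}$. Since $\xi$ is centered, $\|\E Y\|\le2\gamma$. Also, $\|Y\|\le\min\{X,\tau\}+\min\{(X-\tau)_+,2C_0\}$ and $C_0\le m\gamma/L$. Therefore
\[
\E\|Y\|^2\le2m\gamma^2/L+4C_0\gamma\le6m\gamma^2/L .
\]
Apply~\eqref{eq:bern} to the vectors $Y(z_i)-\E Y$, with $V=6m^2\gamma^2/L$, $B=4m\gamma/L$ and $r=7m\gamma$. The failure probability is at most $2e^{-L}$. Let $I:=\{i:\|\xi(z_i)\|\le2C_0\}$. Adding the binomial bound and Markov's inequality for $\sum_i\zeta(z_i)$, we find that with probability at least $1-4e^{-L}$,
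\begin{equation}\label{eq:good}
m-|I|\le3t,\qquad\Bigl\|\sum_{i\in I}\xi(z_i)\Bigr\|\le9m\gamma,\qquad\sum_{i=1}^m\zeta(z_i)\le m\gamma R .
\end{equation}
This event does not depend on $C$ or $w$.

\paragraph{Step 3: Summing over the records.}
Assume~\eqref{eq:good}, and let $C\ge3C_0$ and $w\in K$. For $i\in I$, the minorant~\eqref{eq:minorant} has slope of norm at most $3C_0\le C$. So Lemma~\ref{lem:ext} gives
\[
f_C(w,z_i)\ge f_{2C}(u,z_i)-\zeta(z_i)+\ip{v+\xi(z_i)}{w-u}.
\]
For $i\notin I$, the same lemma gives
\[
f_C(w,z_i)\ge f_{2C}(u,z_i)-2CR\ge f_{2C}(u,z_i)+\ip v{w-u}-(2C+C_0)R .
\]
Sum these inequalities. Since $m\gamma=tC_0$, the total error is at most
\[
10m\gamma R+3t(2C+C_0)R=(13C_0+6C)tR\le11tCR . \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:candidate}}

\paragraph{The good event.}
Assume that the conclusion of Lemma~\ref{lem:tangent} holds for both $(u^*,0)$ and $(u,v)$. Assume also that
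\[
\bigl|\{i:h_i>\Lambda C_0\}\bigr|\le3t\qquad\text{and}\qquad s_Z(\hat x)\le t/8 .
\]
By Markov's inequality, $\Pr(h_i>\Lambda C_0)\le G/(\Lambda C_0)\le t/m$. So the first of these two events fails with probability at most $e^{-t}\le e^{-L}$. By Lemma~\ref{lem:volume}, Proposition~\ref{prop:priv} and Condition~\ref{cond}(1), the second fails with probability at most
\[
32^de^{5\beta-\beta t/16}\le32^de^{-\eps t/704}\le e^{-L}.
\]
Thus all four events hold with probability at least $1-10e^{-L}$. The bound on the score gives $\|\hat x-\hat y\|\le R/8$ and $q_{\hat C}\le t$.

For $C\ge3C_0$, the inequality for $(u^*,0)$ gives $M_C\ge H_{2C}(u^*)-11tCR\ge M_{2C}-11tCR$. Hence
\begin{equation}\label{eq:Nsmall}
N(C)\le14t\qquad\text{for all }C\ge3C_0 .
\end{equation}

\paragraph{The selected candidate is nearly optimal at the ideal scale.}
Let $\bar C:=12C_0$. We claim that
\begin{equation}\label{eq:nearopt}
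H_{\bar C}(\hat y)\le M_{\bar C}+23t\bar CR .
\end{equation}

Suppose $\hat C=\bot$. Then $\hat y=w_0$ and $m_+\le23t$. Every loss with $h_i=0$ is minimized at $w_0$. By Lemma~\ref{lem:ext},
\[
H_{\bar C}(w_0)\le\sum_i\min_Kf(\cdot,z_i)+m_+\bar CR\le M_{\bar C}+23t\bar CR .
\]

Suppose instead that $\hat C=C\in2^{\mathbb Z}$. Then $N(C/4)\ge15t$, so~\eqref{eq:Nsmall} forces $C<\bar C$. Also $N(C/2)\le17t$, so $M_C-M_{C/2}\le17tCR/2$. The definition of $w_C$ gives $H_C(\hat y)\le M_C+tCR/2$. Let $y_i$ attain the minimum defining $f_C(\hat y,z_i)$, and put $\Sigma:=\sum_i\|\hat y-y_i\|$. Using the same points $y_i$ at any other scale $C'$ shows that
\[
H_{C'}(\hat y)\le H_C(\hat y)+(C'-C)\Sigma .
\]
With $C'=C/2$ we get $M_{C/2}\le M_C+tCR/2-C\Sigma/2$, and hence $\Sigma\le18tR$. With $C'=\bar C$ we then get $H_{\bar C}(\hat y)\le M_C+19t\bar CR$. Since $M_C\le M_{\bar C}$, this proves~\eqref{eq:nearopt}.

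\paragraph{Conclusion.}
Apply the inequality for $(u,v)$ at scale $\bar C$ and at the point $\hat y$. Since $H_{2\bar C}(u)\ge M_{\bar C}$,
\[
m\ip v{\hat y-u}\le H_{\bar C}(\hat y)-M_{\bar C}+11t\bar CR\le34t\bar CR=408\,m\gamma R\le2^9m\gamma R . \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:phase}}

\paragraph{Step 1: A convex target set.}
Let $\lambda:=2^{27}\gamma/R$ and $\Delta:=2^{18}\gamma R$. Consider the Moreau envelope
\[
\phi(x):=\min_{u\in K}\Bigl\{F(u)-F_K^*+\frac\lambda2\|x-u\|^2\Bigr\},\qquad x\in\R^d,
\]
and let $u(x)$ be the minimizer. It is standard that $\phi$ is convex and differentiable, that $\nabla\phi(x)=\lambda(x-u(x))$, and that this vector is a subgradient of $F$ on $K$ at $u(x)$. The set $\mathcal S:=\{x:\phi(x)\le\Delta\}$ is closed and convex. It contains $u^*$, where $\phi(u^*)=0$. Each $p\in\mathcal S$ satisfies
\begin{equation}\label{eq:inS}
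F(u(p))\le F_K^*+\Delta,\qquad\|p-u(p)\|\le\sqrt{2\Delta/\lambda}=R/16 .
\end{equation}

\paragraph{Step 2: A test pair for each point of $K$.}
Let $x\in K$ and $p:=\Pi_{\mathcal S}(x)$. Since $u^*\in\mathcal S\cap K$, both $\|x-p\|$ and $\|p-u^*\|$ are at most $R$. We associate with $x$ a test pair $(u,v)$ such that
\begin{equation}\label{eq:halfspace}
\ip v{y-u}\le2^9\gamma R\quad\Longrightarrow\quad\ip{x-p}{y-p}\le2^{-9}R^2 .
\end{equation}
If $x\in\mathcal S$, take $(u^*,0)$; the conclusion is trivial.

Otherwise take $u:=u(p)$ and $v:=\nabla\phi(p)$. By~\eqref{eq:inS}, $\|v\|\le\lambda R/16=2^{23}\gamma\le C_0$, so this is a test pair. Slater's condition holds for the projection onto $\mathcal S$, because $\phi(u^*)<\Delta$. The KKT conditions then show that $\phi(p)=\Delta$ and that $x-p$ is a positive multiple of $v$. By convexity,
\[
\Delta=\phi(p)-\phi(u^*)\le\ip v{p-u^*}\le\|v\|R,
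\]
so $\|v\|\ge2^{18}\gamma$. Since $\ip v{p-u}\ge0$, the premise of~\eqref{eq:halfspace} gives $\ip v{y-p}\le2^9\gamma R$. Multiplying by $\|x-p\|/\|v\|\le R/(2^{18}\gamma)$ proves~\eqref{eq:halfspace}.

\paragraph{Step 3: Approachability.}
Let $\hat x_i$ and $\hat y_i$ be the output and the selected candidate of block $i$. Let $\bar y_i\in K$ be the average of $\hat y_1,\dots,\hat y_i$, and put $p_i:=\Pi_{\mathcal S}(\bar y_i)$ and $\rho_i:=\|\bar y_i-p_i\|$. Conditionally on the first $i$ blocks, apply Proposition~\ref{prop:candidate} to block $i+1$ with the test pair associated with $\bar y_i$. For the first block use $(u^*,0)$. With probability at least $1-10Je^{-L}$, all $J$ conclusions hold.

On this event, \eqref{eq:halfspace} and $\|\hat y_{i+1}-p_i\|\le2R$ give
\[
(i+1)^2\rho_{i+1}^2\le\bigl\|i(\bar y_i-p_i)+(\hat y_{i+1}-p_i)\bigr\|^2\le i^2\rho_i^2+2i\cdot2^{-9}R^2+4R^2 .
\]
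Summing and using $\rho_1\le R$, we get $\rho_J^2\le(2^{-9}+4/J)R^2=(R/16)^2$. Hence
\[
\|\bar x-u(p_J)\|\le\|\bar x-\bar y_J\|+\rho_J+\|p_J-u(p_J)\|\le\frac R8+\frac R{16}+\frac R{16}=\frac R4 .
\]
Projecting $\bar x$ onto $\WW$ does not increase this distance, so $u(p_J)\in K^+$. The first inequality in~\eqref{eq:inS} completes the proof. \qed

\section{Deferred Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We take $c=2^{55}$. The right side of~\eqref{eq:global} is a value of $\alpha$ that satisfies~\eqref{eq:local}, so it suffices to prove the second risk bound. If $T=0$, the output does not depend on the data and has excess risk at most $GD\le\alpha$. So assume $T\ge1$. Then $b\le1$, which implies $1/\eps\le n$ and $T\le1/b\le n$.

\paragraph{Sample sizes.}
The algorithm uses $\sum_jJm_j\le(n/4)(\pi^2/6+1)\le n$ records. For $j\le T$ we have $1+\log j\le\log(e/b)$. Therefore
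\[
\frac n{4J\min\{j^2,T\}}\ge\frac n{2^{13}T}\ge2^{39}nb\log(e/b)\ge2^{24}t_j\ge2 .
\]
Rounding down loses at most a factor of two, so
\begin{equation}\label{eq:mj}
m_j\ge2^{23}t_j,\qquad m_j\ge\frac n{2^{14}j^2}.
\end{equation}

\paragraph{Privacy and runtime.}
Replacing a record changes the data of at most one call of Algorithm~\ref{alg:hidden}. Given all earlier outputs, that call is $\eps$-DP by Proposition~\ref{prop:priv}, and the conditional law of every other call is unchanged. So the whole sequence of outputs is $\eps$-DP, and $\hat w$ is a function of it. There are at most $n$ calls, and in each of them $m_j$, $t_j$, $\log\Lambda$ and $1/\eps$ are at most $n$. Proposition~\ref{prop:priv} gives the runtime.

\paragraph{Excess risk.}
If $G=0$, then $F$ is constant. Otherwise, let $\bar\gamma>0$ be the quantity in parentheses in~\eqref{eq:local}, and set
\[
L_j:=\ell+\log(20Jj^2),\qquad\gamma_j:=2^{29}j^3\bar\gamma,\qquad K_j:=\WW\cap\BB(w^j,R_j/2).
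\]
Note that $K_1=\WW$. Since $\ell\ge\log5$, we have $L_j\le8\ell(1+\log j)$. Together with~\eqref{eq:ab} and~\eqref{eq:mj}, this verifies item 1 of Condition~\ref{cond} in phase $j$. Item 2 holds because $\gamma_j\ge2^{-T}G$.

Next, \eqref{eq:mj} gives $L_j/m_j\le2^{17}j^3a$ and $t_j/m_j\le2^{29}j^3b$. By Lemma~\ref{lem:Gamma}(3) and $G>0$,
\begin{equation}\label{eq:noisej}
\Gamma_{L_j/m_j,\,t_j/m_j}(\xi_w)<\gamma_j\qquad\text{whenever }F(w)\le F^*+\alpha .
\end{equation}
Also, since $\sum_{j\ge1}j^32^{-j}=26$,
\begin{equation}\label{eq:series}
\sum_{j\ge1}2^{19}\gamma_jR_j=26\cdot2^{50}\bar\gamma D\le\alpha .
\end{equation}

We show by induction that, unless some phase fails,
\[
F^*_{K_j}\le F^*+\sum_{i<j}2^{18}\gamma_iR_i .
\]
This holds for $j=1$. Suppose it holds for $j$, and condition on the earlier phases. By~\eqref{eq:series}, $F^*_{K_j}+2^{19}\gamma_jR_j\le F^*+\alpha$. So~\eqref{eq:noisej} gives item 3 of Condition~\ref{cond}. Proposition~\ref{prop:phase} applies with $K^+=K_{j+1}$. It yields the claim for $j+1$, except with probability $10Je^{-L_j}=\delta/(2j^2)$.

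These failure probabilities sum to less than $\delta$. If no phase fails, then $F^*_{K_{T+1}}\le F^*+\alpha/2$. Every point of $K_{T+1}$ is within $2^{-T}D$ of $\hat w$, and $F$ is $G$-Lipschitz. Hence $F(\hat w)-F^*\le\alpha/2+2^{-T}GD\le\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

(a) For $b\le1$ we have $\log(e/b)\le2/\sqrt b$, so $T\ge2^{-53}b^{-1/2}-1$. Thus $2^{-T}\lesssim\min\{1,b\}$ for all $b$. By Lemma~\ref{lem:Gamma}(1)--(2), both terms in the parentheses of~\eqref{eq:global} are $O(\sup_w\Gamma_{a,b}(g(w,z)))$.

(b) Combine (a) with Lemma~\ref{lem:Gamma}(4), noting that $a\le b$. If the maximum in~\eqref{eq:ab} is attained by $\ell/n$, use $k=2$, which gives $\Gamma_{a,b}(g(w,z))\le3G_2\sqrt{\ell/n}$.

(c) Convexity and smoothness give
\[
\|g(w,z)-g(w^*,z)\|^2\le2B\bigl(f(w,z)-f(w^*,z)-\ip{g(w^*,z)}{w-w^*}\bigr).
\]
Take expectations and use $\ip{\bar g(w^*)}{w-w^*}\ge0$. This shows that $\E\|\xi_w-\xi_{w^*}\|^2\le2B\alpha$ whenever $F(w)\le F^*+\alpha$. For such $w$, Lemma~\ref{lem:Gamma}(1) and (4) give $\Gamma_{a,b}(\xi_w)\le\Gamma_{a,b}(\xi_{w^*})+3\sqrt{2B\alpha b}$. So~\eqref{eq:local} holds for
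\[
\alpha=2cD\bigl(\Gamma_{a,b}(\xi_{w^*})+2^{-T}G\bigr)+72c^2BD^2b . \tag*{\qed}
\]

\section{High-Probability Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Since $\eps\le1$, we have $b=(d+\ell)/(n\eps)\ge a$. If $P$ has mean $\mu\nu$ with $\mu\ge0$ and $\|\nu\|=1$, then the excess risk of $w$ is $\mu(D/2+\ip\nu w)$. Represent $X$ as $Q(U)$, where $Q$ is nonincreasing and $U$ is uniform on $(0,1)$. Set
\[
p:=\min\Bigl\{\frac12,\frac b{128}\Bigr\},\qquad\mu_1:=\int_0^pQ=\E(X-Q(p))_++pQ(p).
\]

\textbf{Step 1: The private term.}
By the Gilbert--Varshamov bound, there is a set $V\subseteq\{\pm d^{-1/2}\}^d$ with $|V|\ge\max\{2,e^{d/8}\}$ and pairwise distances at least $1$. For $\nu\in V$, define $P_\nu$ as follows. If $U\le p$, let $z=Q(U)\nu$. Otherwise let $z=\pm Q(U)e_1$, with an independent uniform sign. Then $\|z\|$ has the law of $X$, and the mean of $z$ is $\mu_1\nu$.

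Let $S_\nu$ be the set of points whose excess risk under $P_\nu$ is less than $\mu_1D/16$. For $\nu\ne\nu'$ we have $\|\nu+\nu'\|\le\sqrt3$. The two excess risks of any $w$ therefore sum to at least $\mu_1D(1-\sqrt3/2)\ge\mu_1D/8$, so the sets $S_\nu$ are disjoint.

Suppose that $\Pr_{P_\nu^n}(\mathcal A(Z)\in S_\nu)\ge1-\delta$ for every $\nu$, and fix $\nu_0\in V$. Couple samples from $P_\nu^n$ and $P_{\nu_0}^n$ by using the same values of $U$ and the same signs. With probability at least $3/4$ they differ in at most $4np$ records. Group privacy gives
\[
\Pr_{P_{\nu_0}^n}(\mathcal A(Z)\in S_\nu)\ge e^{-4\eps np}\Bigl(1-\delta-\frac14\Bigr)\ge\frac12e^{-(d+\ell)/32}.
\]
Summing over $\nu\ne\nu_0$ yields $\delta\ge\frac12(|V|-1)e^{-(d+\ell)/32}$. Since $|V|-1\ge\max\{1,|V|/2\}$, we have $\log(|V|-1)\ge\frac14(d/8-\log2)$. It follows that $\frac{31}{32}\ell\le\frac54\log2$, which contradicts $\ell\ge\log5$. So, for some $\nu$, the excess risk is at least $\mu_1D/16$ with probability greater than $\delta$.

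If $p=1/2$ or $\Pr(X>0)\le p$, then $\Gamma_{a,b}(X)\le\E X\le2\mu_1$, and the proof is complete. From now on, assume that $p=b/128$ and $\Pr(X>0)>p\ge a/128$.

\textbf{Step 2: The non-private term.}
By continuity, there is $\tau>0$ with $\E\min\{X/\tau,1\}^2=a/128$. Set
\[
\mu_2:=\E\bigl[X\min\{X/\tau,1\}\bigr]=\E(X-\tau)_++\frac{a\tau}{128}.
\]
Let $P_\pm$ be the law of $z=\varsigma Xe_1$, where the sign $\varsigma$ has conditional mean $\pm\frac12\min\{X/\tau,1\}$ given $X$. The means of $z$ are $\pm\mu_2e_1/2$. The KL divergence between two signs with means $\pm\theta$, for $\theta\le1/2$, is $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$. Hence $\mathrm{KL}(P_+^n\,\|\,P_-^n)\le na/128=\ell/128$.

The Bretagnolle--Huber inequality (see~\cite[Chapter 2]{Tsy09}) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the sign of the first coordinate of $\mathcal A(Z)$. Under one of $P_\pm$, the excess risk is then at least $\mu_2D/4$ with probability at least $\frac14\delta^{1/128}$. This exceeds $\delta$ because $\delta\le1/5$.

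\textbf{Step 3: Comparison with the tail functional.}
Use the threshold $\min\{\tau,Q(p)\}$ in~\eqref{eq:Gamma}. This gives
\[
\Gamma_{a,b}(X)\le\Bigl[\E(X-\tau)_++\frac{a\tau}{\sqrt{128}}\Bigr]+\Bigl[\E(X-Q(p))_++bQ(p)\Bigr]\le12\mu_2+128\mu_1 .
\]
The right side is at most $2^{12}\max\{\mu_1/16,\mu_2/4\}$. So one of the two constructions proves the theorem.
\end{proof}

\begin{remark}[A residual term is necessary in Theorem~\ref{thm:main}]\label{rem:residual}
Let $f(w,z)=G\|w-z\|$ on $\BB(0,D/2)$, and let $P$ be a point mass in this ball. Then $\xi_w=0$ for all $w$. The ball contains at least $(D/4r)^d$ points at pairwise distances greater than $2r$. Suppose an $\eps$-DP algorithm has excess risk at most $Gr$ with probability $1/2$ for each of them. Group privacy gives $(D/4r)^de^{-n\eps}/2\le1$, so $r\ge(D/8)e^{-n\eps/d}$. Thus no bound can depend on the noise alone.
\end{remark}

\end{document}
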